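# Complexity of detectability of labeled weighted automata over $\mathbb Q^k$ and finitely generated commutative monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong (periodic) detectability (SD, SPD) and weak (periodic) detectability (WD, WPD) of labeled weighted automata. Over $(\mathbb Q^k,+)$, Zhang proved that SD is coNP-complete, placed the other three properties in 2-EXPTIME, and left their complexity open. We prove that SPD is coNP-complete and WD is PSPACE-complete. WPD is NEXPTIME-complete when $k$ is part of the input and PSPACE-complete for every fixed $k$.

We then treat all finitely generated commutative monoids. Without cancellation the known criteria for detectability can fail, and we replace them by criteria that use a finite memory of the accumulated weight. Over every fixed infinite monoid of this kind, with weights written in binary, SD and SPD are coNP-complete, while WD and WPD are PSPACE-complete. If a finite presentation of the monoid is part of the input, all four problems are EXPSPACE-complete.

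## 1 Introduction

### 1.1 Background and motivation

Detectability asks whether the outputs of a partially observed system eventually, or repeatedly, reveal its current state [15]. In the labeled weighted automata of Zhang [17], every transition carries an element of a monoid. An observable event reveals its label and the weight accumulated so far. Weights in $\mathbb Q^k$ can describe elapsed time or position, and then the increment between two observations can be recovered by subtraction. For other natural measurements this is impossible.

**Example 1.** After each operation, a crane emits the label $a$ and reports the heaviest load it has carried so far. The monoid is $(\mathbb N,\max,0)$. Let $q_0$ be initial and let the transitions be
$$q_0\xrightarrow{a/1}q_1,\quad q_1\xrightarrow{a/0}q_2,\quad q_1\xrightarrow{a/1}q_3,\quad q_2\xrightarrow{a/0}q_2,\quad q_3\xrightarrow{a/0}q_3 .$$
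The two transitions leaving $q_1$ have different weights, but every report is $(a,1)$. From the second report on, both $q_2$ and $q_3$ are possible. Thus the past weight decides which increments can be told apart.

### 1.2 Literature review

For deadlock-free and divergence-free finite-state automata, the four properties are verified with the observer [15] and the detector [14]. The strong ones are NL-complete [9] and the weak ones are PSPACE-complete [16]. The two assumptions were removed for SPD in [18].

The closest work is [17]. Over $\mathbb Q^k$, it proves that SD is coNP-complete, that SPD is coNP-hard, and that SPD, WD and WPD belong to 2-EXPTIME. It asks whether SPD is in coNP, whether the detector can be computed in coNP, what the lower bounds for WD and WPD are, and what happens over other monoids. Later observer constructions for the related real-time automata also have doubly exponential bounds [19, 20]. The criteria of [17] are stated for arbitrary monoids, but they compare increments, and they fail on Example 1 (see Example 2). This does not affect their use over $\mathbb Q^k$.

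We draw on three other lines of work.

- Haase and Hofman [6] proved that inclusion of regular commutative grammars is coNEXPTIME-complete. Our NEXPTIME lower bounds are reductions from this result.
- Kopczyński [7] proved that two inequivalent commutative grammars over a fixed alphabet differ on a vector of exponential size. Lemmas 2 and 10 adapt his decomposition of runs. Lemma 11 follows his strategy of preserving a region of space and a residue class. We need a version that handles many sets at once, with explicit dependence on the dimension.
- Mayr and Meyer [10] proved that the uniform word problem for commutative monoids is EXPSPACE-complete. Leroux [8] described mutual reachability in Petri nets by doubly exponentially many systems of linear constraints. Lemma 9 is a description of the same kind, in the form that we need.

### 1.3 Contributions of the paper

1. We give equivalent conditions for the four properties over every commutative monoid (Theorems 1 and 2).
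2. We prove that every transition of our observer has a witness of $n^{O(k)}$ bits, where $n$ is the input size and $k$ the number of generators (Theorem 3). This is the main technical step.
3. We prove the bounds in Table 1 (Theorems 4–7). The upper bounds assume neither deadlock-freeness nor divergence-freeness.
4. We show that deciding whether the detector of [17] over $\mathbb Q^k$ has a transition between two given states is NEXPTIME-complete when $k$ is part of the input. This problem is therefore not in coNP. For fixed $k$ it is $\Sigma_2^p$-complete (Theorem 8).

| Weights | SD | SPD | WD | WPD |
|---|---|---|---|---|
| $\mathbb Q^k$, bounds of [17] | coNP-c. | coNP-hard, in 2-EXPTIME | in 2-EXPTIME | in 2-EXPTIME |
| $\mathbb Q^k$, $k$ in the input | coNP-c. [17] | coNP-c. | PSPACE-c. | NEXPTIME-c. |
| $\mathbb Q^k$, $k\ge1$ fixed | coNP-c. [17] | coNP-c. | PSPACE-c. | PSPACE-c. |
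| fixed finite monoid | in P | in P | PSPACE-c. | PSPACE-c. |
| fixed infinite monoid | coNP-c. | coNP-c. | PSPACE-c. | PSPACE-c. |
| presentation in the input | EXPSPACE-c. | EXPSPACE-c. | EXPSPACE-c. | EXPSPACE-c. |

**Table 1.** In the last three rows the monoid is commutative and finitely generated. Numbers are binary, and "c." means complete under polynomial-time many-one reductions.

## 2 Preliminaries

### 2.1 Notation

We write $[i,j]$ for an interval of integers, $\|u\|$ for the maximum norm, $|u|_1$ for the sum norm, and $\mathbf e_i$ for the unit vectors. For $u\in\mathbb N^k$ and $N\in\mathbb N$, the vector $u\wedge N$ has entries $\min(u_i,N)$. For finite $G\subseteq\mathbb Z^k$, the monoid, group and real cone generated by $G$ are $\langle G\rangle$, $\mathbb ZG$ and $\operatorname{cone}(G)$.

The *weight set* of a finite directed graph with weighted edges, a source and a target is the set of weights of its source–target walks.

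### 2.2 Presburger arithmetic and integer programming

**Lemma 1.**

(a) [13] For a graph with weights in $\mathbb N^k$, an existential Presburger formula defining its weight set can be constructed in polynomial time.

(b) Truth of existential Presburger sentences is in NP [2]. Truth of $\exists^*\forall^*$ Presburger sentences is in NEXPTIME [5].

(c) [12, Theorem 17.1] Let $Ay\le b$ be a system in $k$ unknowns with integer entries of absolute value at most $B\ge1$. If it has an integer solution, then it has one with $\|y\|\le(k+1)((k+1)B)^{k+1}$.

Part (a) is stated in [13] for Parikh images. To obtain our form, give each edge its own letter and take the weighted sum of the letter counts.

**Lemma 2** (cf. [7, Lemma 2.6]). Let $G\subseteq\mathbb Z^k$ consist of vectors of norm at most $H\ge1$, and put $\Lambda=(3kH)^k$. Every $f\in\langle G\rangle$ equals $\sum_{g\in G}\lambda_gg$ for some $\lambda\in\mathbb N^G$ such that $\{g:\lambda_g\ge\Lambda\}$ is linearly independent and $\|\lambda\|\le\Lambda(\|f\|+\Lambda^3)$.

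*Proof.* We have $|G|\le\Lambda$, and all minors of the matrix with columns $G$ have absolute value at most $k!H^k\le\Lambda$. Among the representations with least $|\lambda|_1$, choose the lexicographically least. Let $P=\{g:\lambda_g\ge\Lambda\}$.

If $P$ were dependent, Cramer's rule would give a nonzero integer dependency $\alpha$ supported on $P$ with $\|\alpha\|\le\Lambda$. Both $\lambda+\alpha$ and $\lambda-\alpha$ would be representations, and one would precede $\lambda$. So $P$ is independent. The vector $\sum_{g\in P}\lambda_gg$ has norm at most $\|f\|+\Lambda^3$, and Cramer's rule gives the bound on $\lambda$. ∎

### 2.3 Hard problems

**Lemma 3.**

(a) [4] It is NP-hard to decide whether a given positive integer is a subset sum of given positive integers.

(b) [1] Given $a\in\mathbb N^r$, $b\in\mathbb N^s$ and $T\in\mathbb N$, it is $\Sigma_2^p$-hard to decide whether $\exists\xi\in\{0,1\}^r\ \forall\eta\in\{0,1\}^s:\ a\cdot\xi+b\cdot\eta\ne T$.

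(c) [6, Section 3] Given $k$ and two graphs with weights in $\mathbb N^k$ (regular commutative grammars), non-inclusion of their weight sets is NEXPTIME-hard.

(d) [10] Given a finite presentation of a commutative monoid and two words, it is EXPSPACE-hard to decide whether the words represent the same element.

### 2.4 Commutative monoids

A *presentation* consists of $k\ge1$ and a finite set $R\subseteq\mathbb N^k\times\mathbb N^k$. A *step* replaces $a+w$ by $b+w$, where $(a,b)\in R\cup R^{-1}$ and $w\in\mathbb N^k$. Write $u\sim v$ if a sequence of steps leads from $u$ to $v$. The presented monoid is $\mathfrak M=\mathbb N^k/{\sim}$, and $[u]$ is the class of $u$. Put $r=|R|$, and let $d\ge2$ be least such that $|a|_1,|b|_1\le d$ for all $(a,b)\in R$.

Every finitely generated commutative monoid has a presentation [11]. This applies to the submonoid generated by the weights of an automaton over any commutative monoid.

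**Lemma 4.** Let $I$ be generated by $f_1,\dots,f_s\in\mathbb Q[X_1,\dots,X_\nu]$ of degree at most $d\ge2$.

(a) (Hermann; see [10].) Every $f\in I$ equals $\sum h_jf_j$ with $\deg h_j\le\deg f+(sd)^{2^\nu}$.

(b) [3] For every monomial order, $I$ has a Gröbner basis of degree at most $2(d^2/2+d)^{2^{\nu-1}}\le2d^{2^\nu}$.

Let $I_R$ be the ideal generated by the binomials $X^a-X^b$ with $(a,b)\in R$. We recall the proof of the next lemma to exhibit the dependence on $k$.

**Lemma 5** ([10]). We have $u\sim v$ if and only if $X^u-X^v\in I_R$. This can be decided in space polynomial in $2^k$ and the binary sizes of $R,u,v$.

*Proof.* Summing along a sequence of steps proves "only if". Conversely, by Lemma 4(a), $X^u-X^v$ is a linear combination of binomials $X^w-X^{w'}$, where $w\to w'$ is a step between vectors of sum norm at most $|u|_1+|v|_1+(rd)^{2^k}+d$.

Let $Z$ be the set of vectors reachable from $u$ by such steps. The sum of the coefficients at the exponents in $Z$ is zero for each of these binomials, hence also for $X^u-X^v$. So $v\in Z$. Guessing these steps one at a time and applying Savitch's theorem gives the space bound. ∎

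### 2.5 Labeled weighted automata over commutative monoids

An automaton $\mathcal A$ over $\mathfrak M$ has a finite state set $Q$, a nonempty set $Q_0$ of initial states, a finite event set $E$, transitions $\Delta\subseteq Q\times E\times Q$, and a labeling $\ell:E\to\Sigma\cup\{\epsilon\}$. A transition is *unobservable* if its event has label $\epsilon$, and *observable* otherwise.

Each transition carries a vector in $\mathbb N^k$. The *vector* of a path is the sum of the vectors of its transitions, and its *weight* is the class of that sum. We allow every element of $\mathfrak M$ as a weight. As in [17], initial weights are normalized to the identity.

A *run* is an infinite path from an initial state. Let $Q_\infty$ be the set of states where an infinite path starts, and $Q_{\rm div}$ the set of states where an infinite unobservable path starts. Both are computable by graph search. The automaton is *deadlock-free* if every reachable state has an outgoing transition, and *divergence-free* if no state of $Q_{\rm div}$ is reachable.

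Throughout, $n\ge2$ is the binary size of the automaton together with the presentation. In particular, $k,r,|Q|\le n$.

An automaton over $\mathbb Q^k$ is brought into this form in polynomial time. First multiply all weights by a common denominator, which preserves equality of path weights. Then present $\mathbb Z^k$ with $2k$ generators and the relations $\mathbf e_i+\mathbf e_{k+i}\sim0$. In this presentation,
$$u\sim v\iff u_i-u_{k+i}=v_i-v_{k+i}\quad\text{for all }i\in[1,k].\tag{1}$$

## 3 Main results

### 3.1 The definitions of current-state estimate and detectability

The *observation* of a path from an initial state lists one pair for each observable transition. The pair consists of its label and the weight of the path up to and including that transition. For $x\subseteq Q$, let $\operatorname{cl}(x)$ be the set of states reachable from $x$ by zero or more unobservable transitions, each of weight $[0]$.

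The *current-state estimate* of the empty observation is $\mathcal M(\epsilon)=\operatorname{cl}(Q_0)=:x_0$. For $\gamma\in(\Sigma\times\mathfrak M)^+$, consider the paths from $Q_0$ that have observation $\gamma$ and end with an observable transition. If $x$ is the set of their last states, then $\mathcal M(\gamma)=\operatorname{cl}(x)$.

The *estimate sequence* $x_0,x_1,\dots$ of a run lists the estimates of the finite prefixes of its observation. It is finite if the run has finitely many observable transitions. For $h\ge1$, call it

- *$h$-settled* if $|x_j|=1$ for each of its indices $j\ge h$;
- *$h$-recurrent* if for each of its indices $i$ it has an index $j\in[i,i+h-1]$ with $|x_j|=1$.

In these terms the definitions of [17] read as follows.

**Definition 1.** The automaton is SD (respectively SPD) if, for some $h$, the estimate sequence of every run is $h$-settled (respectively $h$-recurrent). It is WD (respectively WPD) if it has no run, or if the estimate sequence of some run is $h$-settled (respectively $h$-recurrent) for some $h$.

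### 3.2 The definition of threshold

The next notion says how much of the accumulated weight an observer must remember.

**Definition 2.** A number $\theta\in\mathbb N$ is a *threshold* if, for all $t,u,v\in\mathbb N^k$,
$$t+u\sim t+v\iff(t\wedge\theta)+u\sim(t\wedge\theta)+v .$$

Thus $0$ is a threshold exactly when $\mathfrak M$ is cancellative.

**Lemma 6.** The number $N=3((r+1)d)^{2^{k+1}}$ is a threshold. Moreover, for all $i,s,u,v$,
$$u+s\mathbf e_i\sim v+s\mathbf e_i\implies u+N\mathbf e_i\sim v+N\mathbf e_i.\tag{2}$$

*Proof.* Let $f_1,\dots,f_r$ be the generators of $I_R$, and let $I'$ be the ideal of $\mathbb Q[X,Y]$ generated by them and $X_iY-1$. By Lemma 4(b) with an elimination order, $I'\cap\mathbb Q[X]$ is generated by polynomials $g$ of degree at most $2d^{2^{k+1}}$. By Lemma 4(a), each has the form
$$g=\sum_jh_jf_j+h(X_iY-1),\qquad\deg h_j\le N .$$
Substituting $Y=1/X_i$ and multiplying by $X_i^N$ gives $X_i^Ng\in I_R$.

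Now if $f\in\mathbb Q[X]$ and $X_i^sf\in I_R$, then $f\in I'\cap\mathbb Q[X]$, so $X_i^Nf\in I_R$. With $f=X^u-X^v$, Lemma 5 gives (2).

Applying (2) to each coordinate with $t_i>N$ proves the forward implication in Definition 2. For the reverse implication, add $t-(t\wedge N)$ to both sides. ∎

### 3.3 The definitions of observer and relaxed detector

For $x\subseteq Q$, $\sigma\in\Sigma$ and $q\in Q$, consider the paths that start in $x$, take zero or more unobservable transitions, and end with a transition labeled $\sigma$ into a state $p$ with $q\in\operatorname{cl}(\{p\})$. Let $W(x,\sigma,q)\subseteq\mathbb N^k$ be the set of their vectors. For $c,u\in\mathbb N^k$, put
$$\operatorname{Post}(x,c,\sigma,u)=\{q\in Q:\ c+v\sim c+u\text{ for some }v\in W(x,\sigma,q)\}.$$

**Definition 3.** Fix a threshold $\theta$.

The *observer* $\mathcal O_\theta$ has vertices $(x,c)$ with $\emptyset\ne x\subseteq Q$ and $c\in[0,\theta]^k$. Its initial vertex is $(x_0,0)$. It has an edge $(x,c)\to(x',c')$ if some *witness* $(\sigma,u)\in\Sigma\times\mathbb N^k$ satisfies
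$$x'=\operatorname{Post}(x,c,\sigma,u),\qquad c'=(c+u)\wedge\theta .$$

The *relaxed detector* $\mathcal D_\theta$ has vertices $(y,c)$ with $y\subseteq Q$, $1\le|y|\le2$ and $c\in[0,\theta]^k$. Its initial vertices are the $(y,0)$ with $y\subseteq x_0$. It has an edge $(y,c)\to(y',c')$ if some witness $(\sigma,u)$ satisfies
$$y'\subseteq\operatorname{Post}(y,c,\sigma,u),\qquad c'=(c+u)\wedge\theta .$$

We say that a vertex $(x,c)$ has *size* $|x|$, and that it *meets* a set of states if $x$ does. An *initial walk* is a walk from an initial vertex.

Over $\mathbb Q^k$, the reachable part of $\mathcal O_0$ is the underlying graph of the observer of [17]. The detector of [17] allows a transition to a singleton only when that singleton equals $\operatorname{Post}$. Dropping this requirement is what will put SPD in coNP.

**Lemma 7.** Identify an initial walk of $\mathcal O_\theta$ with its sequence of first components.

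(i) The nonempty finite prefixes of estimate sequences are the finite initial walks whose last vertex meets $Q_\infty$.

(ii) The finite estimate sequences are the finite initial walks whose last vertex meets $Q_{\rm div}$.

(iii) The infinite estimate sequences are the infinite initial walks.

*Proof.* Let $\gamma$ be a finite observation with last weight $[t]$, taking $t=0$ if $\gamma$ is empty. Then
$$\mathcal M\big(\gamma\,(\sigma,[t+u])\big)=\operatorname{Post}(\mathcal M(\gamma),t,\sigma,u)=\operatorname{Post}(\mathcal M(\gamma),t\wedge\theta,\sigma,u).\tag{3}$$
For "$\subseteq$" in the first equality, cut a path just after its $|\gamma|$-th observable transition, or at its start if $\gamma$ is empty. For "$\supseteq$", every state of $\mathcal M(\gamma)$ ends a path from $Q_0$ with observation $\gamma$ and weight $[t]$, and we append the path given by $W$. The second equality is Definition 2.

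Also $((t\wedge\theta)+u)\wedge\theta=(t+u)\wedge\theta$. Hence an initial walk with witnesses $(\sigma_j,u_j)$ lists the estimates along $(\sigma_1,[t_1])(\sigma_2,[t_2])\cdots$, where $t_j=u_1+\dots+u_j$. Every run gives such a walk: cut it after each observable transition, and let the $u_j$ be the vectors of the pieces.

The state of the run at the $j$-th cut lies in $x_j\cap Q_\infty$. It lies in $Q_{\rm div}$ if no observable transition follows. Conversely, a path with observation $\gamma$ that ends in $Q_\infty$ extends to a run. If it ends in $Q_{\rm div}$, the extension can be unobservable. This proves (i) and (ii).

Finally, take an infinite initial walk. Each $q'\in x_{j+1}$ lies in $\operatorname{Post}(\{q\},t_j,\sigma_{j+1},u_{j+1})$ for some $q\in x_j$. König's lemma gives an infinite chain of such states. Concatenating the corresponding paths gives a run with the required observation. This proves (iii). ∎

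**Lemma 8.**

(i) For every finite initial walk $(y_j,c_j)_{j\le m}$ of $\mathcal D_\theta$, there is an initial walk $(x_j,c_j)_{j\le m}$ of $\mathcal O_\theta$ with $y_j\subseteq x_j$ for all $j$.

(ii) For every initial walk $(x_j,c_j)_{j\le m}$ of $\mathcal O_\theta$ and every $q\in x_m$, there is an initial walk $(y_j,c_j)_{j\le m}$ of $\mathcal D_\theta$ with $q\in y_m$ and $|y_j|=\min(2,|x_j|)$ for all $j$.

*Proof.* For (i), use the same witnesses and the monotonicity of $\operatorname{Post}$ in its first argument.

For (ii), argue backwards as in [17]. Choose $y_m\subseteq x_m$ of the required size with $q\in y_m$. Given $y_{j+1}\subseteq x_{j+1}$, choose a predecessor in $x_j$ for each of its elements under the witness of the edge. Enlarge the set of these predecessors to a subset $y_j\subseteq x_j$ of the required size. ∎

### 3.4 Equivalent conditions for detectability

#### 3.4.1 For strong detectability and strong periodic detectability

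**Theorem 1.** Let $\theta$ be a threshold.

(a) SD fails if and only if some initial walk of $\mathcal D_\theta$ repeats a vertex and ends in a vertex of size 2 that meets $Q_\infty$.

(b) SPD fails if and only if $\mathcal D_\theta$ has a reachable vertex of size 2 that meets $Q_{\rm div}$, or a reachable cycle all of whose vertices have size 2.

*Proof.* (a) By Lemma 7(i), SD fails exactly when arbitrarily long initial walks of $\mathcal O_\theta$ end in vertices of size at least 2 that meet $Q_\infty$. By Lemma 8, this is equivalent to the same statement for $\mathcal D_\theta$. As $\mathcal D_\theta$ is finite, this is the stated condition.

(b) "if": In the first case, Lemmas 8(i) and 7(ii) give a finite estimate sequence whose last member is not a singleton. It is not $h$-recurrent for any $h$.

In the second case, follow the cycle forever and use the same witnesses in $\mathcal O_\theta$. By monotonicity and Lemma 7(iii), we obtain an infinite estimate sequence with only finitely many singletons.

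"only if": Let $h$ exceed the number of vertices of $\mathcal D_\theta$. Some estimate sequence has an index $i$ such that none of its members with index in $[i,i+h-1]$ is a singleton. If the sequence ends within this interval, Lemmas 7(ii) and 8(ii) give the first condition. Otherwise Lemma 8(ii) gives an initial walk of $\mathcal D_\theta$ with $h$ consecutive vertices of size 2. Two of them coincide, which gives the second condition. ∎

#### 3.4.2 For weak detectability and weak periodic detectability

**Theorem 2.** Let $\theta$ be a threshold, and suppose that $\mathcal A$ has a run.

(a) WD holds if and only if a state of $Q_{\rm div}$ is reachable in $\mathcal A$, or $\mathcal O_\theta$ has a reachable cycle all of whose vertices have size 1.

(b) WPD holds if and only if $\mathcal O_\theta$ has a reachable vertex of size 1 that meets $Q_{\rm div}$ or lies on a cycle.

*Proof.* A finite estimate sequence exists exactly when a state of $Q_{\rm div}$ is reachable. Such a sequence is $h$-settled for all large $h$. It is $h$-recurrent for some $h$ exactly when its last member is a singleton. With Lemma 7(ii), this accounts for the first alternative in each part.

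Infinite estimate sequences are infinite initial walks in the finite graph $\mathcal O_\theta$. An $h$-settled one contains a cycle of vertices of size 1, and an $h$-recurrent one repeats a vertex of size 1. Conversely, reaching the stated cycle and following it forever gives a sequence of the required kind. ∎

**Example 2.** The weights in Example 1 generate the monoid with $k=1$ and $R=\{(1,2)\}$, for which $1$ is a threshold. The reachable part of $\mathcal O_1$ is
$$(\{q_0\},0)\to(\{q_1\},1)\to(\{q_2,q_3\},1),$$
with a loop at the last vertex. All four properties fail.

The constructions of [17] separate the two transitions leaving $q_1$, because their weights differ. They reach only singletons and diagonal pairs, so the criteria stated there report that all four properties hold.

### 3.5 Short witnesses

Let $N$ be as in Lemma 6. Call a number or vector *short* if its binary length is $n^{O(k)}$. All implied constants are absolute. The number $N$ is short.

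An observer edge requires a weight to belong to some weight sets and to avoid the others. These sets can have exponentially many periods, so a common multiple of all periods is too large for our purpose. We show that $n^{O(k)}$ short moduli suffice.

#### 3.5.1 The structure of the congruence

**Lemma 9.** There is a short number $N'\ge N$ with the following property. For all $c,c'\in[0,N']^k$, there is a set $A_{c,c'}\subseteq\mathbb Z^k$ such that
$$z\sim w\iff z-w\in A_{z\wedge N',\,w\wedge N'}\qquad(z,w\in\mathbb N^k).$$
Each $A_{c,c'}$ is empty or equals $a+L_c$, where $a$ is short. Here $L_c$ is a subgroup of $\mathbb Z^k$ that depends only on $c$ and is generated by short vectors.

*Proof.* Let $J(u)$ be the set of all $i$ such that $u\sim w$ for some $w$ with $w_i\ge N$. This set depends only on $[u]$.

Fix $i$, and extend the presentation by a new generator and the relation $(N\mathbf e_i,\,N\mathbf e_i+\mathbf e_{k+1})$. Call the new congruence $\sim'$. Then $i\in J(u)$ if and only if $u\sim'u+\mathbf e_{k+1}$. Indeed, if $u\sim w$ and $w_i\ge N$, then $u\sim'w\sim'w+\mathbf e_{k+1}\sim'u+\mathbf e_{k+1}$. Conversely, a sequence of steps from $u$ to $u+\mathbf e_{k+1}$ uses the new relation, and its first use is at such a $w$.

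By Lemma 6, $N'=3((r+2)(N+1))^{2^{k+2}}$ is a threshold for $\sim'$. Hence
$$J(u)=J(u\wedge N').\tag{4}$$

For $J\subseteq[1,k]$, let a bar denote deletion of the coordinates in $J$. Define a graph $\Gamma_J$ on $[0,N-1]^{[1,k]\setminus J}$. For $(a,b)\in R\cup R^{-1}$ and vertices $p,p'$ with $p\ge\bar a$ and $p'=p-\bar a+\bar b$, add an edge $p\to p'$ of weight $b-a\in\mathbb Z^k$. Each edge has a reverse edge of opposite weight. We claim that
$$z\sim w\iff J(z)=J(w)=:J\text{ and }\Gamma_J\text{ has a walk from }\bar w\text{ to }\bar z\text{ of weight }z-w.\tag{5}$$

If $z\sim w$, every vector on a sequence of steps from $w$ to $z$ has the same set $J$. Its coordinates outside $J$ are therefore below $N$, and the steps project to the required walk.

Conversely, such a walk lifts to a sequence of steps once the coordinates in $J$ are large enough. So $z+s\sim w+s$ for some $s\in\mathbb N^k$ supported on $J$. Suppose $s_i>0$. Since $i\in J$, we can write $z\sim z^*+N\mathbf e_i$ and $w\sim w^*+N\mathbf e_i$. Applying (2) to $z^*+s-\mathbf e_i$ and $w^*+s-\mathbf e_i$ gives $z+s-\mathbf e_i\sim w+s-\mathbf e_i$. Repeating this reduces $s$ to zero and proves (5).

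Given $c$, put $J=J(c)$, and let $L_c$ be the group of weights of closed walks at $\bar c$ in $\Gamma_J$. It is generated by the weights of the fundamental cycles of a spanning tree of the component of $\bar c$. These have norm at most $2dN^k$.

If $J(c')\ne J$, let $A_{c,c'}$ be empty. Otherwise let it be the set of weights of walks from $\bar c'$ to $\bar c$. If nonempty, this set equals $a+L_c$, where $a$ is the weight of a shortest such walk, so $\|a\|\le dN^k$. Truncation at $N'$ does not change coordinates below $N$. The lemma now follows from (4) and (5). ∎

#### 3.5.2 The structure of the weight sets

For $S\subseteq Q$ and $J\subseteq[1,k]$, consider the unobservable cycles of length at most $n$ that pass through a state of $S$. Let $G_{S,J}$ be the set of those of their vectors that vanish outside $J$.

**Lemma 10.** For $c\in[0,N]^k$, the set $c+W(x,\sigma,q)$ is a union of sets $b+\langle G_{S,J}\rangle$ in which $b$ is short, $|S|\le k$, and $b_i\ge N'$ for all $i\in J$. In particular, $w\wedge N'=b\wedge N'$ for every $w$ in such a set.

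*Proof.* Take $w\in c+W(x,\sigma,q)$ and a path witnessing this. Let $\pi$ be the unobservable part of the path. Split its sequence of states into at most $n$ blocks, each beginning at the first occurrence of a state.

While a block has more than $n$ positions, remove a cycle lying within its first $n+1$ positions. The first position of every block survives. We obtain a path $\pi_0$ of length at most $n^2$ with the same endpoints and the same set of states as $\pi$.

Let $G$ be the set of vectors of the removed cycles. Their norms are at most $H_0=n2^n$. Put $\Lambda_0=(3kH_0)^k$, and write the total removed vector as $\sum\lambda_gg$ according to Lemma 2.

For each $g\in G$, fix a removed cycle with vector $g$, and insert $\min(\lambda_g,\Lambda_0+N')$ copies of it into $\pi_0$. Append the observable transition, and let $b$ be $c$ plus the vector of the resulting path. Since $|G|\le\Lambda_0$, the vector $b$ is short.

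At most $k$ vectors $g$ have $\lambda_g>\Lambda_0+N'$. Let $J$ be the union of their supports, and let $S$ contain one state from each of their cycles. Then $b_i\ge N'$ for $i\in J$, and $w\in b+\langle G_{S,J}\rangle$. The path visits every state of $S$, so any cycles through $S$ can be inserted. Hence $b+\langle G_{S,J}\rangle\subseteq c+W(x,\sigma,q)$. ∎

#### 3.5.3 One modulus for each submonoid

**Lemma 11.** Let $H\ge1$ be an integer and $\Lambda=(3kH)^k$. Let $C_1,\dots,C_m$ be submonoids of $\mathbb Z^k$ generated by vectors of norm at most $H$. For every $z\in\mathbb N^k$, there is $z'\in\mathbb N^k$ with $\|z'\|\le\Lambda^{m+O(k^2)}$ and $z'\wedge H=z\wedge H$ such that, for each $C\in\{C_1,\dots,C_m\}$,
$$z-b\in C\iff z'-b\in C\qquad\text{for all }b\in\mathbb Z^k\text{ with }\|b\|\le H.\tag{6}$$

*Proof.* Put $\rho_j=\Lambda^{5j}$ and $B=\Lambda^{5k+7}$. For $z'\in\mathbb Z^k$, write $z'\approx z$ if $a\cdot z'-\beta$ and $a\cdot z-\beta$ have the same sign in $\{-,0,+\}$ for all $a\in\mathbb Z^k$ and $\beta\in\mathbb Z$ with $\|a\|\le\Lambda$ and $|\beta|\le B$. This implies $z'\in\mathbb N^k$ and $z'\wedge H=z\wedge H$.

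Fix one of the submonoids $C=\langle G\rangle$, and let $K=\operatorname{cone}(G)$. In Steps 1–4 we find $D\in[1,\Lambda]$ such that $z'\approx z$ and $z'\equiv z\pmod D$ imply (6).

*Step 1: membership in the cone.* Extend a linearly independent set $P\subseteq G$ to a basis by unit vectors. The rows of the adjugate of the basis matrix have norm at most $\Lambda$. They define the span of $P$ by linear equations, and $\operatorname{cone}(P)$ by linear equations and inequalities. By Carathéodory's theorem, $K$ is the union of these cones. Since $2k\Lambda H\rho_{k+1}\le B$, every $z'\approx z$ satisfies
$$z-h\in K\iff z'-h\in K\qquad(h\in\mathbb Z^k,\ \|h\|\le2H\rho_{k+1}).\tag{7}$$
If no integer vector $b$ with $\|b\|\le H$ has $z-b\in K$, both sides of (6) are false, and we take $D=1$. Otherwise fix such a vector $b_0$.

*Step 2: choice of the modulus.* For $j\in[0,k+1]$, let
$$F_j=\{g\in G:\ z-b_0-\rho_jg\in K\}.$$
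These $k+2$ sets decrease with $j$. So for some $j\le k$, the sets $F_j$ and $F_{j+1}$ span the same real subspace $V$.

Choose a basis $P\subseteq F_{j+1}$ of $V$. Let $D$ be the absolute value of a nonzero maximal minor of $P$, with $D=1$ if $P$ is empty. Then $D\le\Lambda$, and Cramer's rule gives
$$D\,(V\cap\mathbb Z^k)\subseteq\mathbb ZP.\tag{8}$$

Let $z'\approx z$. By (7), replacing $z$ by $z'$ does not change the sets $F_j$. Therefore $z'-b_0=\sum_{g\in G}\lambda_gg$ for some real $\lambda_g\ge0$ with
$$\lambda_p\ge\rho_{j+1}/k\quad(p\in P),\qquad\lambda_g<\rho_j\quad(g\notin V).\tag{9}$$
For the first condition, choose for each $p\in P$ a representation with $\lambda_p\ge\rho_{j+1}$, and average these representations. If $P$ is empty, take any representation. The second condition holds in every representation, because $F_j\subseteq V$.

*Step 3: the vectors of $P$ may be subtracted.* We claim that, for $z'\approx z$ and $\|b\|\le H$,
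$$z'-b\in C\iff z'-b\in C+\mathbb ZP.\tag{10}$$
Only "$\Leftarrow$" needs proof. With $\lambda$ as in (9), put
$$y=\sum_{g\in G\cap V}D\lfloor\lambda_g/D\rfloor\,g,\qquad f=z'-b-y .$$
By (8), $y\in\mathbb ZP$. Hence $f\in C+\mathbb ZP=\langle G\cup(-P)\rangle$.

The vector $f$ is $b_0-b$ plus a combination of $G$ with coefficients between $0$ and $\Lambda\rho_j$. So $\|f\|\le2H+\Lambda^2\rho_jH\le\Lambda^3\rho_j$. By Lemma 2, $f$ is a nonnegative integer combination of $G\cup(-P)$ with coefficients at most $2\Lambda^4\rho_j$.

In the sum defining $y$, each $p\in P$ has coefficient at least
$$\rho_{j+1}/k-D\ge3\Lambda^4\rho_j-\Lambda\ge2\Lambda^4\rho_j .$$
So all occurrences of $-p$ cancel in $y+f$. Thus $z'-b=y+f\in C$, which proves (10).

*Step 4: comparison of $z$ and $z'$.* Let $a$ be one of the linear forms from Step 1 whose common kernel is $V$. Applying (9) to $z$ itself gives
$$|a\cdot z|\le k\Lambda H(1+\Lambda\rho_j)\le B .$$
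So $z'\approx z$ forces $a\cdot z'=a\cdot z$. Hence $z-z'\in V$. If also $z'\equiv z\pmod D$, then $z-z'\in\mathbb ZP$ by (8). Now (10), applied to both $z$ and $z'$, gives (6).

*Step 5: a small solution.* Let $D^*\le\Lambda^m$ be the product of the moduli obtained for $C_1,\dots,C_m$. Let $z_0\in[0,D^*-1]^k$ be congruent to $z$ modulo $D^*$.

Over the integers, $z'\approx z$ is a system of inequalities $a\cdot z'\le\beta$ with $\|a\|\le\Lambda$ and $|\beta|\le B+1$. The substitution $z'=z_0+D^*y$ turns it into the system
$$a\cdot y\le\lfloor(\beta-a\cdot z_0)/D^*\rfloor,$$
whose entries have absolute value at most $B+2+k\Lambda$. This system has the integer solution $(z-z_0)/D^*$. By Lemma 1(c), it has one of norm at most $\Lambda^{O(k^2)}$. The corresponding $z'$ is as required. ∎

#### 3.5.4 The witness bound

**Theorem 3.** Let $x\subseteq Q$, $c\in[0,N]^k$, $\sigma\in\Sigma$ and $u\in\mathbb N^k$.

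(a) Some short $u'\in\mathbb N^k$ satisfies $\operatorname{Post}(x,c,\sigma,u')=\operatorname{Post}(x,c,\sigma,u)$ and $(c+u')\wedge N=(c+u)\wedge N$.

(b) If $q\in\operatorname{Post}(x,c,\sigma,u)$, then $c+v\sim c+u$ for some $v\in W(x,\sigma,q)$ with $\|v\|\le2^{n^{O(k)}}(\|u\|+1)$.

*Proof.* Put $z=c+u$ and $c^*=z\wedge N'$. For $|S|\le k$ and $J\subseteq[1,k]$, let
$$C_{S,J}=\langle G_{S,J}\rangle+L_{c^*}.$$
There are at most $m=(n+1)^k2^k$ such monoids, and each is generated by short vectors.

Let $z'\in\mathbb N^k$ satisfy $z'\wedge N'=c^*$. By Lemmas 9 and 10, $z'$ is congruent under $\sim$ to a member of $c+W(x,\sigma,q)$ if and only if the decomposition of that set has a piece $b+\langle G_{S,J}\rangle$ with
$$A_{c^*,\,b\wedge N'}=a+L_{c^*}\ne\emptyset\qquad\text{and}\qquad z'-(a+b)\in C_{S,J}.\tag{11}$$
Here $a$ is the short vector from Lemma 9. Choose a short $H\ge N'$ that bounds the norms of all these vectors $a+b$, for all $q$, and of the generators of all $C_{S,J}$. Put $\Lambda=(3kH)^k$.

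(a) Apply Lemma 11 to $z$ and the monoids $C_{S,J}$. The resulting $z'$ is short, because $m$ and $\log\Lambda$ are $n^{O(k)}$. From $z'\wedge H=z\wedge H$ we get $z'\ge c$, $z'\wedge N'=c^*$ and $z'\wedge N=z\wedge N$. By (6), the vectors $z$ and $z'$ satisfy the same conditions (11). Take $u'=z'-c$.

(b) Choose a piece for which $z$ satisfies (11). By Lemma 2, $z-a-b$ is a combination of the generators of $C_{S,J}$ with coefficients at most $\Lambda(\|z\|+H+\Lambda^3)$. Let $g$ be the part of this combination that comes from $G_{S,J}$.

Then $w=b+g$ lies in the piece, and $z-w\in a+L_{c^*}$. So $w\sim z$ by Lemma 9, and $v=w-c$ satisfies the bound. ∎

### 3.6 Verification of the notions of detectability

#### 3.6.1 A space bound for all four notions

**Theorem 4.** For an automaton over a commutative monoid presented with $k$ generators, SD, SPD, WD and WPD can be verified in space $n^{O(k)}$. They are therefore in EXPSPACE. They are in PSPACE when the number of generators is fixed, even if the relations are part of the input, and also over $\mathbb Q^k$ for fixed $k$.

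*Proof.* Lemma 5 decides $\sim$ on short vectors in space $n^{O(k)}$, so $\operatorname{cl}$ is computable in this space. To test whether a short $v$ lies in $W(x,\sigma,q)$, guess a path one transition at a time. Store only the current state and the partial sum, and reject if this sum exceeds $v$ in some coordinate. Savitch's theorem makes the test deterministic.

By Theorem 3(b), we can compute $\operatorname{Post}(x,c,\sigma,u)$ for short $u$ by enumerating short vectors $v$. By Theorem 3(a), we can decide the edges of $\mathcal O_N$ and $\mathcal D_N$ by enumerating short vectors $u$.

The vertices of these graphs have $n^{O(k)}$ bits, and the conditions of Theorems 1 and 2 are reachability conditions. A second application of Savitch's theorem finishes the proof. ∎

For fixed $k$, the same procedure computes an observer in the sense of [17] over $\mathbb Q^k$ in exponential time. It finds a witness, if one exists, in polynomial space for each of at most $4^n$ pairs of vertices.

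#### 3.6.2 The strong notions

**Theorem 5.** SD and SPD are in coNP over $\mathbb Q^k$, with $k$ in the input, and over every fixed finitely generated commutative monoid. Over a fixed finite commutative monoid they are in P.

*Proof.* Over $\mathbb Q^k$, take $\theta=0$ and use (1). Over a fixed monoid, take the constant $\theta=N$; by Lemma 9, $\sim$ is described by a fixed finite list of cosets. In both cases $\sim$ is decidable in polynomial time and has an existential Presburger definition of polynomial size. Also, $\mathcal D_\theta$ has polynomially many vertices.

An edge $(y,c)\to(y',c')$ exists exactly when
$$\bigvee_{\sigma\in\Sigma}\exists u\ \Big[\,c'=(c+u)\wedge\theta\ \text{ and }\bigwedge_{q\in y'}\exists v\in W(y,\sigma,q):\ c+v\sim c+u\,\Big].$$
By Lemma 1(a,b), this condition is in NP. By Theorem 1, failure of SD or SPD is certified by a walk of polynomial length, together with a certificate for each of its edges.

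If the monoid is fixed and finite, the edges witnessed by $(\sigma,u)$ depend only on $\sigma$, $[u]$ and $u\wedge\theta$. So $u$ may be restricted to a fixed finite set. The image of $W(y,\sigma,q)$ in $\mathfrak M$ is found by a search in $Q\times\mathfrak M$. Thus all of $\mathcal D_\theta$ is computable in polynomial time. ∎

#### 3.6.3 The weak notions over $\mathbb Q^k$

**Theorem 6.** Over $\mathbb Q^k$, with $k$ in the input, WD is in PSPACE and WPD is in NEXPTIME. For divergence-free automata, WPD is in PSPACE.

*Proof.* Delete the unreachable states, and accept if there is no run.

Suppose first that the automaton is divergence-free. Every path counted in $W(x,\sigma,q)$ then has at most $n$ transitions, so these paths can be enumerated in polynomial space. Every edge of $\mathcal O_0$ has the vector of such a path as a witness, because its target is nonempty. Hence the edges, and then both conditions of Theorem 2, are decidable in polynomial space.

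If the automaton is not divergence-free, WD holds by Theorem 2(a).

For WPD in general, Lemma 1(a) and (1) give an existential formula $\varphi_{x,\sigma,q}(u)$ of polynomial size that expresses $q\in\operatorname{Post}(x,0,\sigma,u)$. The graph $\mathcal O_0$ has an edge from $x$ to $x'$ exactly when
$$\exists u\ \bigvee_{\sigma\in\Sigma}\Big[\bigwedge_{q\in x'}\varphi_{x,\sigma,q}(u)\ \text{ and }\bigwedge_{q\notin x'}\neg\varphi_{x,\sigma,q}(u)\Big].\tag{12}$$
In prenex form this is an $\exists^*\forall^*$ sentence of polynomial size. Guess a walk of length at most $2^{n+1}$ that witnesses Theorem 2(b), and verify each of its edges by Lemma 1(b). The total time is exponential. ∎

### 3.7 The complexity lower bounds

We use one construction for several reductions. Take two disjoint graphs with nonempty weight sets $U_1,U_2\subseteq\mathfrak M$, and delete the vertices that lie on no source–target walk. Build an automaton $\mathcal B$ as follows.

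- The edges of both graphs become unobservable transitions.
- A new state $q_0$ is the only initial state. It has unobservable transitions of weight zero to both sources.
- For $i=1,2$, there is a transition from the $i$-th target to a new state $q_i$, and a loop at $q_i$. These have label $a$ and weight zero.

Each transition gets its own event. So $\mathcal B$ is deterministic and deadlock-free, and it has a single label.

**Lemma 12.** The automaton $\mathcal B$ is WPD if and only if $U_1\ne U_2$. If both graphs are acyclic, then WD is also equivalent to $U_1\ne U_2$, and each of SD and SPD is equivalent to $U_1\cap U_2=\emptyset$.

*Proof.* The set $x_0$ contains $q_0$ and both sources. A run without observable transitions has the estimate sequence $(x_0)$, which is not $h$-recurrent for any $h$. No such run exists if the graphs are acyclic.

The observations of the remaining runs are exactly the words $(a,t)^\omega$ with $t\in U_1\cup U_2$. For such a word, $x_j=\{q_i:t\in U_i\}$ for all $j\ge1$. The assertions follow from Definition 1. ∎

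**Theorem 7.**

(a) Over $\mathbb Q^k$, with $k\ge1$ fixed or in the input, SPD is coNP-complete and WD is PSPACE-complete. WPD is PSPACE-complete for fixed $k$. It is NEXPTIME-complete for $k$ in the input, even for deterministic, deadlock-free automata with one label and weights in $\mathbb N^k$.

(b) Over every fixed finitely generated commutative monoid, WD and WPD are PSPACE-complete. SD and SPD are coNP-complete if the monoid is infinite, and in P if it is finite.

(c) If a presentation of a commutative monoid is part of the input, all four problems are EXPSPACE-complete.

*Proof.* The upper bounds are Theorems 4–6.

*PSPACE-hardness.* If all weights are the identity, the estimates are those of the underlying finite-state automaton. WD and WPD are PSPACE-hard for such automata, even when they are deadlock-free and divergence-free [16].

*coNP-hardness.* We transfer the subset sum reduction of [17]. An infinite finitely generated commutative monoid has a generator $g$ whose multiples are pairwise distinct, since otherwise it is a sum of finitely many finite sets. In $\mathbb Q^k$, take $g=\mathbf e_1$.

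Given $n_1,\dots,n_s$ and $T$, let the first graph be a chain whose $i$-th link consists of two parallel edges of weights $0$ and $n_ig$. Let the second graph be one edge of weight $Tg$. By Lemma 12, SD and SPD fail exactly when $T$ is a subset sum. Apply Lemma 3(a).

*NEXPTIME-hardness.* Let $U,U'\subseteq\mathbb N^k$ be the weight sets in Lemma 3(c). Emptiness is decidable by graph search, so we may assume both are nonempty. Take graphs with $U_1=U\cup U'$ and $U_2=U'$. By Lemma 12, WPD holds exactly when $U\not\subseteq U'$.

*EXPSPACE-hardness.* Let the two graphs be single edges with vectors $u$ and $v$. By Lemma 12, each of the four properties holds exactly when $u\not\sim v$. Apply Lemma 3(d) and the closure of EXPSPACE under complement. ∎

**Remark 1.** Over $\mathbb Q^k$, the difference between WD and WPD comes from runs with finite observations, which satisfy the requirement of WD vacuously. Suppose WD is changed to require a run with an infinite observation. Then only the cycle condition remains in Theorem 2(a). The proofs for WPD in Theorems 6 and 7 show that this variant is NEXPTIME-complete when $k$ is in the input.

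We finally consider the detector of [17] over $\mathbb Q^k$. Its states are $x_0$ and the subsets of $Q$ of size 1 or 2. It has a transition from $x$ to $x'$ if, for some $(\sigma,u)$, either $|x'|=1$ and $x'=\operatorname{Post}(x,0,\sigma,u)$, or $|x'|=2$ and $x'\subseteq\operatorname{Post}(x,0,\sigma,u)$.

**Theorem 8.** Deciding whether this detector has a transition from a given state to another is NEXPTIME-complete when $k$ is in the input. In particular, this problem is in neither NP nor coNP. For each fixed $k\ge1$ it is $\Sigma_2^p$-complete.

*Proof.* For $|x'|=1$, the transition exists exactly when (12) holds. For $|x'|=2$, omit the negated conjuncts from (12). This gives the NEXPTIME upper bound. For fixed $k$, guess $\sigma$ and a vector $u$ of polynomial size, as Theorem 3(a) permits. Then compute $\operatorname{Post}(x,0,\sigma,u)$ with one NP query per state. This gives the $\Sigma_2^p$ upper bound.

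The detector of $\mathcal B$ has a transition from $x_0$ to $\{q_1\}$ exactly when $U_1\not\subseteq U_2$. So Lemma 3(c) gives NEXPTIME-hardness. For an instance of Lemma 3(b), use chains of parallel edges, with weights in one coordinate, to obtain
$$U_1=\{|b|_1+a\cdot\xi:\xi\in\{0,1\}^r\},\qquad U_2=\{T+b\cdot\eta:\eta\in\{0,1\}^s\}.$$
Replacing $\eta$ by its complement shows that $U_1\not\subseteq U_2$ exactly when the instance is positive.

Finally, $\mathrm{NP}\ne\mathrm{NEXPTIME}$ by the nondeterministic time hierarchy theorem. If $\mathrm{NEXPTIME}\subseteq\mathrm{coNP}$, then $\mathrm{EXPTIME}\subseteq\mathrm{NP}$ by complementation. This would give $\mathrm{NEXPTIME}\subseteq\mathrm{coNP}\subseteq\mathrm{EXPTIME}\subseteq\mathrm{NP}$, a contradiction. ∎

## 4 Conclusion

We determined the complexity of SPD, WD and WPD over $\mathbb Q^k$, and of the transitions of the detector, which answers the three complexity questions raised in [17]. We also gave criteria for detectability that hold over every commutative monoid. They yield completeness results for each fixed infinite finitely generated commutative monoid, and for the problem in which a presentation is part of the input.

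Both the finite memory of Section 3.2 and the short witnesses of Section 3.5 rely on commutativity. We leave open which non-commutative monoids admit comparable results.
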